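# Minimax Spacing and Localisation of Change-points in Sparse and Dense Functional Data under Physical Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ noisy and serially dependent curves, each recorded at $n\ge1$ random locations, whose mean function changes at unknown times. Madrid Padilla, Wang, Zhao and Yu (2022) proved consistency when the change-points are of order $T$ apart. We determine, up to logarithmic factors, how close the change-points can be and how accurately they can be located, for every sampling frequency, every moment order $q>2$ and every polynomial rate of short-range physical dependence. Under the noise conditions of the earlier paper, no method can locate jumps of size $\kappa$ once their spacing falls well below $T^{1/q}/\kappa$. The lower bound rests on a stationary noise process that produces exact steps while being almost as weakly dependent as a moving average. The upper bound is attained by a median-based procedure that works on any domain and needs no knowledge of smoothness. When the spacing is of order $T$ and the jumps are fixed, its error is $O_p(1)$ even for $n=1$, where the earlier bound grows polynomially in $T$.

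## 1 Introduction

Long sequences of curves and surfaces are common in climatology, neuroscience and finance. They are recorded at scattered locations, and their noise is often persistent and heavy-tailed. A long record may contain many changes in the mean, and also noise excursions that resemble changes. This paper asks when the two can be told apart.

We observe pairs $(x_{t,i},y_{t,i})\in\mathcal D\times\mathbb R$ with
$$y_{t,i}=f_t(x_{t,i})+\xi_t(x_{t,i})+\delta_{t,i},\qquad t=1,\dots,T,\quad i=1,\dots,n.\tag{1}$$
Here $f_t$ is a deterministic mean function, $\xi_t$ is functional noise and $\delta_{t,i}$ is measurement error. The change-points $\eta_1<\dots<\eta_K$ are the times $t$ with $f_t\ne f_{t+1}$. With $\eta_0=0$ and $\eta_{K+1}=T$, put
$$g_k=f_{\eta_k+1}-f_{\eta_k},\qquad \kappa_k=\|g_k\|_\infty,\qquad \Delta_k=\min(\eta_k-\eta_{k-1},\ \eta_{k+1}-\eta_k).$$

Most of the literature assumes fully observed curves (e.g. Berkes et al., 2009; Aue et al., 2018; Rice and Zhang, 2022). The closest work to ours is Madrid Padilla et al. (2022), abbreviated MWZY. They study (1) on $[0,1]^d$, with $r$-Hölder means and sampling density, and with physically dependent noise having $q\ge3$ moments. Their Theorem 1 bounds the error of functional seeded binary segmentation by a multiple of
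$$\log^{\max\{1,10/q\}}(T)\,\Big(1+T^{\frac d{2r+d}}n^{-\frac{2r}{2r+d}}\Big)\kappa_k^{-2},\tag{2}$$
with probability $1-3/\log T$, provided that $\min_k\Delta_k\asymp T$ and (2) is $o(T)$. (We quote the exponent of $n$ from their proof; their statement omits the minus sign.) They suggest, without proof, that shorter spacings can be handled with small modifications.

Since then, Cai and Hu (2024) have treated a single mean break in discretely observed curves on $[0,1]$, and Xue et al. (2024) have treated covariance changes in fragments. For fully observed curves, Kutta et al. (2025) allow short spacings. With $q$ moments they require $\kappa_k\Delta_k^{1/2+1/q}\gg T^{1/q}$.

Three questions remain. The first is whether (2) is the right rate. The second is how short the spacing can be when curves are observed discretely. The third is whether a polynomial cost of heavy tails and dependence is unavoidable. Minimax theory is well developed for independent light-tailed noise (Wang et al., 2020; Verzelen et al., 2023), but Kutta et al. (2025) note the lack of comparable results for heavier tails or dependence. Our contributions are as follows.

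- **The minimax rate.** Suppose that the dependence coefficients are summable against $j^\alpha$, and put $\beta=\alpha+1/2$. For $r$-Hölder jumps of size at least $\kappa$ and spacing at least $\Delta$, the minimax localisation error is, up to logarithmic factors,
$$\frac1{\kappa^2}+\frac1{n\kappa^{2+d/r}}+\bigg\{\frac{(T/\Delta)^{1/q}}{\kappa}\bigg\}^{1/\beta},\tag{3}$$
as long as this is below $\Delta$. Beyond that point no estimator is consistent.

- **A procedure attaining it.** Theorem 1 allows any number of change-points and any domain. It assumes no smoothness of the means or of the sampling distribution. In the setting of MWZY it implies their bound, and it improves that bound polynomially for sparse data.

- **A lower bound for stationary noise.** Theorem 2 shows that the last term of (3) is necessary even for bounded noise that is constant in space. In particular, the signal-to-noise condition of MWZY is not sufficient for short spacings.

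**Notation and definition.** For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The class $\mathcal H^r(L)$ consists of the functions on $[0,1]^d$ that differ from their Taylor polynomial of degree $\lceil r\rceil-1$ at any $x_0$ by at most $L|x-x_0|^r$. Time intervals consist of integers, and an interval is *homogeneous* if $f_t$ does not change on it. The Hausdorff distance is $d_H$, taken to be infinite if exactly one set is empty. Unnumbered constants $c,C$ may change from line to line. All functions and suprema are assumed measurable.

## 2 Median seeded segmentation

### 2.1 Problem formulation

Write $e_t=(\xi_t,\delta_{t,1},\dots,\delta_{t,n})$ and $\|e_t\|_\circ=\|\xi_t\|_\infty+n^{-1}\sum_i|\delta_{t,i}|$.

**Assumption 1.** Model (1) holds on a measurable space $\mathcal D$, and the following hold for some $\sigma>0$, $q>2$ and $\alpha\ge0$.

**a.** (Discrete grids) The vectors $(x_{t,1},\dots,x_{t,n})$ are i.i.d. over $t$, have exchangeable coordinates, and are independent of the noise.

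**b.** (Mean functions) $\|f_t\|_\infty\le\sigma$ for all $t$.

**c.** (Functional noise and measurement error) All $\xi_t(x)$ and $\delta_{t,i}$ are centred, $\mathbb E\|\xi_t\|_\infty^2\le\sigma^2$ and $\mathbb E\delta_{t,i}^2\le\sigma^2$.

**d.** (Temporal dependence) We have $e_t=\mathsf g(\dots,\varepsilon_{t-1},\varepsilon_t)$ for an i.i.d. sequence $(\varepsilon_t)_{t\in\mathbb Z}$. If $e_t^{(j)}$ is obtained by replacing $\varepsilon_{t-j}$ with an independent copy, then
$$\sum_{j\ge0}(j+1)^\alpha\theta_j\le\sigma,\qquad\text{where }\theta_j=\big(\mathbb E\|e_t-e_t^{(j)}\|_\circ^q\big)^{1/q}.$$

Part **d** is the physical dependence of Wu (2005). Errors within a curve may be arbitrarily dependent, and nothing is assumed about the spacing.

The model of MWZY satisfies Assumption 1 with $\alpha=1/2-1/q$ and a constant $\sigma$. Here we read it in the usual way: the noise is centred, and the grids, functional noise and measurement errors are mutually independent. The means are bounded, as in their Appendix C.

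### 2.2 Median-based change-point detection

We replace kernels by a countable family $\mathcal Q$ of subsets of $\mathcal D$, each with a complexity $\Lambda(Q)$. For $Q\in\mathcal Q$ define
$$w_{t,i}=\frac{\mathbf 1\{x_{t,i}\in Q\}}{\max(1,\sum_j\mathbf 1\{x_{t,j}\in Q\})},\qquad p(Q)=\mathbb E\sum_iw_{t,i},\qquad f[Q]=\frac{\mathbb E\sum_iw_{t,i}f(x_{t,i})}{p(Q)}.$$
Thus $p(Q)$ is the probability that a curve is observed somewhere in $Q$. For i.i.d. grid points, $f[Q]$ is the average of $f$ over $Q$ under the sampling distribution. Sets with $p(Q)=0$ play no role.

For a block $b$ of $m$ consecutive times, let
$$N_b=\sum_{t\in b}\sum_iw_{t,i},\qquad F_b=\frac1{N_b}\sum_{t\in b}\sum_iw_{t,i}y_{t,i}.$$
Given a multiplicity $u\ge1$ and a tuning constant $C_\tau$, set
$$F_b^\pm=F_b\pm C_\tau\sigma\big(N_b^{-1/2}+u^{1/q}m^{-\beta}\big),\qquad \beta=\alpha+\tfrac12,\tag{4}$$
with $F_b^\pm=\pm\infty$ if $N_b=0$.

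**Definition 1** (Windows and seeded intervals). Let $\ell$ be a power of two and let $a\ge0$ be a multiple of $\ell$. We call $(a,a+\ell]$ a *window*, and $(a,a+3\ell]$ a *seeded interval* of scale $\ell$, provided they lie in $(0,T]$.

Let $B\le\ell$ be a power of two, and cut a window $I$ of length $\ell$ into $B$ equal blocks. The *median interval* of $(I,B,Q)$ is the closed interval from the median of the $F_b^-$ to the median of the $F_b^+$. By the median we mean the $\lceil B/2\rceil$-th smallest value.

For two windows of equal length, the *score* $\mathcal M_u(I,I')$ is the largest $B$ for which some $Q$ with $\Lambda(Q)\le B$ gives disjoint median intervals on $I$ and $I'$. The score is zero if there is no such $B$.

**Algorithm 1** (Median seeded segmentation). The inputs are the data, $(\mathcal Q,\Lambda)$, $(\sigma,q,\alpha)$, $C_\tau$ and a level $\gamma\in(0,1/2]$.

1. *Scan.* With $u_\ell=T/(\gamma\ell)$, flag the seeded interval $(a,a+3\ell]$ if
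$$\mathcal M_{u_\ell}\big((a,a+\ell],\ (a+2\ell,a+3\ell]\big)\ge4\log u_\ell.$$
2. *Select.* Go through the flagged intervals from shortest to longest, keeping each one that is disjoint from those already kept. Let $\widehat K$ be the number kept, and put $u=\widehat K/\gamma$.
3. *Refine.* For the $k$-th kept interval $(a,a+3\ell]$ from the left, start at $s=a+2\ell$. Repeat the following while $\ell\ge1$ and $(s-3\ell,s+3\ell]\subseteq(0,T]$.
   - Cut $(s-3\ell,s+3\ell]$ into consecutive windows $I_0,\dots,I_5$ of length $\ell$.
   - Let $j$ be the number of $i\in\{1,2,3,4\}$ with $\mathcal M_u(I_i,I_5)>\mathcal M_u(I_i,I_0)$.
   - Replace $s$ by $s+(j-2)\ell$, and then $\ell$ by $\ell/2$.

   Output the final $s$ as $\widehat\eta_k$.

Medians of block means go back to Nemirovsky and Yudin (1983), and Li et al. (2023) use them to test for a change in independent heavy-tailed data. Seeded intervals are due to Kovács et al. (2023). Shortest-first selection follows Baranowski et al. (2019) and Pilliat et al. (2023), and is also used by Kutta et al. (2025).

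## 3 Main Results

### 3.1 Assumptions and theory

**Assumption 2** (Test sets). We have $\Lambda(Q)\ge1$ for all $Q$, and $\sum_{Q\in\mathcal Q}e^{-\Lambda(Q)}\le1$.

On $[0,1]^d$ our default is the family of dyadic cubes, with $\Lambda(Q)=1+(d+1)\log(1/h)$ for a cube of side $h$.

For each $k$ fix any $Q_k\in\mathcal Q$ with $a_k=|g_k[Q_k]|>0$. The algorithm does not know these sets, so the most favourable choice may be made. Define
$$\rho_k(u)=\frac{\sigma^2}{p(Q_k)a_k^2}+\Big(\frac{\sigma u^{1/q}}{a_k}\Big)^{1/\beta},\qquad \Upsilon_k(u)=\rho_k(u)\{\Lambda(Q_k)+\log u\}.$$

**Assumption 3** (Signal-to-noise ratio). For every $k$, $\ \Delta_k\ge C_{\rm SNR}\,\Upsilon_k\big(T/(\gamma\Delta_k)\big)$.

**Theorem 1.** There are constants $C_\tau$, $C_{\rm SNR}$ and $C$, depending only on $q$, such that under Assumptions 1–3 the output of Algorithm 1 satisfies
$$\mathbb P\Big\{\widehat K=K;\ \ |\widehat\eta_k-\eta_k|\le C\,\Upsilon_k(K/\gamma)\ \text{ for all }k\Big\}\ge1-\gamma.$$

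For Hölder jumps the bound can be written in terms of $\kappa_k$. We rescale so that $\sigma=1$, and put
$$\Upsilon(\kappa,u)=\bigg\{\frac1{\kappa^2}+\frac1{n\kappa^{2+d/r}}+\Big(\frac{u^{1/q}}\kappa\Big)^{1/\beta}\bigg\}\log\frac{eu}\kappa.$$

**Corollary 1.** Let Assumption 1 hold on $[0,1]^d$ with $\sigma=1$. Suppose that the grid points are i.i.d. with density at least $\tilde c>0$ and that every $g_k\in\mathcal H^r(2L)$. Run Algorithm 1 with the dyadic cubes. There is $C=C(q,d,r,L,\tilde c)$ such that, if $\Delta_k\ge C\,\Upsilon(\kappa_k,T/(\gamma\Delta_k))$ for all $k$, then with probability at least $1-\gamma$,
$$\widehat K=K\qquad\text{and}\qquad|\widehat\eta_k-\eta_k|\le C\,\Upsilon(\kappa_k,K/\gamma)\quad\text{for all }k.$$

We turn to the lower bound. Let $\mathcal P(\Delta,\kappa)$ be the set of models on $[0,1]^d$ that satisfy Assumption 1 with $\sigma=1$, have i.i.d. uniform grid points and means in $\mathcal H^r(L)$, and have $\Delta_k\ge\Delta$ and $\kappa_k\ge\kappa$ for all $k$.

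**Theorem 2.** There is $c=c(q,\alpha,d,r,L)>0$ such that, for all $n\ge1$, all integers $1\le\Delta\le T/3$ and all $0<\kappa\le c$,
$$\inf_{\widehat{\mathcal C}}\ \sup_{P\in\mathcal P(\Delta,\kappa)}P\Big\{d_H\big(\widehat{\mathcal C},\{\eta_k\}_{k=1}^K\big)\ge c\min(\Delta,\ R_1+R_2)\Big\}\ge\frac1{12}.$$
The infimum is over all estimators, and
$$R_1=\Big(\frac1{\kappa^2}+\frac1{n\kappa^{2+d/r}}\Big)\log\frac T\Delta,\qquad R_2=\bigg\{\frac{(T/\Delta)^{1/q}}\kappa\bigg\}^{1/\beta}\log^{-5}(T).$$

Since $K\le T/\Delta$, the two bounds differ by at most a factor of order $\log^6(T)$ when $\gamma$ is fixed and $R_1+R_2\le\Delta$. They agree up to constants when the first two terms of (3) dominate and $\log(1/\kappa)\lesssim\log(T/\Delta)$.

### 3.2 Discussions on median seeded segmentation

**Comparison with MWZY.** Assume their conditions and take $\gamma=1/\log T$. Both values of $u$ in Corollary 1 are then of order $\log T$. Their signal-to-noise condition gives $\kappa_k\gtrsim T^{-1/2}+(nT)^{-r/(2r+d)}$. Hence
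$$\log(eu/\kappa_k)\lesssim\log T,\qquad n^{-1}\kappa_k^{-d/r}\lesssim T^{\frac d{2r+d}}n^{-\frac{2r}{2r+d}}.$$
Moreover $\beta=1-1/q\ge2/3$, so
$$(u^{1/q}/\kappa_k)^{1/\beta}\log(eu/\kappa_k)\lesssim u^{1/2}\kappa_k^{-3/2}(u/\kappa_k)^{1/2}\asymp\kappa_k^{-2}\log T.$$
Thus $\Upsilon(\kappa_k,u)$ is at most a multiple of (2), which is $o(\Delta_k)$. Corollary 1 therefore applies for large $T$ and gives their conclusion for our estimator. For fixed jumps and $n=1$, it replaces an error of order $T^{d/(2r+d)}$, times logarithms, by $O_p(1)$.

**From sparse to dense regimes.** The first two terms of (3) balance at $n\asymp\kappa^{-d/r}$. The transition in the localisation rate is therefore set by the size of the jump. It coincides with the boundary $n\asymp T^{d/(2r)}$ suggested by (2) only when $\kappa\asymp T^{-1/2}$.

**Phase transition in the spacing.** Comparing (3) with $\Delta$ shows that, up to logarithmic factors, consistent localisation is possible exactly when
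$$\Delta\gtrsim\frac1{\kappa^2}+\frac1{n\kappa^{2+d/r}}+\Big(\frac T{\kappa^q}\Big)^{1/(1+q\beta)}.\tag{5}$$
Under the noise conditions of MWZY the last term is $T^{1/q}/\kappa$. For example, take a small fixed $\kappa$, $n\ge T^{d/(2r)}$ and $\Delta\asymp T^{1/(2q)}$. Their signal-to-noise condition holds, yet no estimator is consistent.

The last requirement in (5) reads $\kappa\Delta^{1/2+1/q+\alpha}\gtrsim T^{1/q}$. At $\alpha=0$ this matches the condition in Theorem 2.5 of Kutta et al. (2025), who work under a Hölderian invariance principle and also allow non-stationary noise. For every $\alpha>0$ our condition is polynomially weaker. Their localisation bound is of order $(T^{1/q}/\kappa_k)^{2q/(q+2)}$, whereas ours depends on $K$ and not on $T$.

**Physical dependence and heavy-tailedness.** The last term of (3) corresponds to a noise excursion of height $\kappa$ and length $m$ having probability about $(\kappa m^\beta)^{-q}$. This order appears in the Nagaev-type inequality of Wu and Wu (2016) for sample means when $\alpha<1/2-1/q$. Medians attain it, up to logarithms, for all $\alpha$ and simultaneously over $\mathcal Q$.

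For the lower bound a large excursion is not enough, because a gradual excursion may be distinguishable from an abrupt change. An exact step triggered by one rare innovation is too strongly dependent to give the right exponent. Lemma 4 resolves this by applying the max–min formula of isotonic regression (Robertson et al., 1988) to white noise in a moving window.

**Tuning parameters and dimension.** Algorithm 1 uses $(\sigma,q,\alpha)$, but not $r$, $L$ or the sampling distribution. The constants in Theorem 1 do not depend on $d$. One may, for instance, let $\mathcal Q$ consist of all boxes obtained from $[0,1]^d$ by $j\ge0$ coordinate halvings, with $\Lambda=1+j\log(4d)$. If each jump depends on only $d_0$ unknown coordinates, the proof of Corollary 1 then gives the same result with $d_0$ in place of $d$ and an extra factor $\log(4d)$.

## 4 Conclusion

We have identified the smallest admissible spacing and the localisation rate for mean changes in discretely observed functional time series under physical dependence. The polynomial orders are sharp, but the exact logarithmic factor in the last term of (3) is not determined. Nor do we show that the factor $\Lambda(Q_k)$ is needed for localisation. The results are theoretical: the constants are not optimised, and we do not study their calibration from data.

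# Appendices

We rescale so that $\sigma=1$. Then $a_k\le2$, and so $\rho_k(u)\ge1/\{4p(Q_k)\}\ge1/4$.

## A Proof of Theorem 1

All the probabilistic input is contained in the following proposition, which is proved in Appendix B.

**Proposition 1.** Under Assumptions 1 and 2, there are constants $C_\tau$, $C_V\ge1$ and $C_0\ge8$, depending only on $q$, and a stationary sequence $V_t\ge0$, with the following properties. If $V_t^*$ is the supremum of the averages of $V$ over intervals containing $t$, then
$$\mathbb E(10V_0^*/C_V)^{q/2}\le1/8.\tag{6}$$
Let $\mathcal V(I,u)=\{|I|^{-1}\sum_{t\in I}V_t\le C_Vu^{2/q}\}$. For each homogeneous window $I$ and all $u,z\ge1$ there is an event $\mathcal E(I,u,z)$ with
$$\mathbb P\{\mathcal V(I,u)\setminus\mathcal E(I,u,z)\}\le9e^{-z}.\tag{7}$$
For homogeneous windows $I,I'$ of length $\ell$, the following hold on $\mathcal E(I,u,z)\cap\mathcal E(I',u,z)$.

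**a.** If the two means are equal, then $\mathcal M_u(I,I')<z$.

**b.** If they differ by $\pm g_k$ and $\ell\ge C_0\rho_k(u)\{z+\Lambda(Q_k)\}$, then $\mathcal M_u(I,I')\ge z$.

*Proof of Theorem 1.*

**Step 1: the event for the scan.** Require $\mathcal E(I,u_\ell,4\log u_\ell)$ for every homogeneous window $I$ of every length $\ell\le T/3$. There are at most $T/\ell=\gamma u_\ell$ windows of length $\ell$. The $u_\ell$ form a geometric sequence of ratio two and are at least $6$. By stationarity, (6) and (7), the requirement fails with probability at most
$$\gamma\,\mathbb E\sum_\ell u_\ell\mathbf 1\{u_\ell<(V_0^*/C_V)^{q/2}\}+9\gamma\sum_\ell u_\ell^{-3}\le2\gamma\,\mathbb E(V_0^*/C_V)^{q/2}+\frac\gamma4\le\frac\gamma2.$$

**Step 2: the number of change-points.** Work on the event of Step 1. By Proposition 1a, every flagged interval contains a change-point.

Fix $k$. For large $C_{\rm SNR}$ we have $\Delta_k\ge64$, so there is a power of two $\ell_k\in(\Delta_k/128,\Delta_k/64]$. Choose the seeded interval $J_k=(a,a+3\ell_k]$ with $a+\ell_k\le\eta_k<a+2\ell_k$. Its outer windows are homogeneous, and their means differ by $g_k$. Since $u_{\ell_k}\le128T/(\gamma\Delta_k)$ and $\Upsilon_k(128u)\le C\Upsilon_k(u)$, Assumption 3 and Proposition 1b show that $J_k$ is flagged.

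Hence some kept interval of scale at most $\ell_k$, possibly $J_k$ itself, meets $J_k$. That interval lies within distance $6\ell_k<\Delta_k$ of $\eta_k$ and contains a change-point. It therefore contains $\eta_k$ and no other change-point. Kept intervals are disjoint and each contains a change-point, so $\widehat K=K$. The $k$-th kept interval contains $\eta_k$ and has scale at most $\Delta_k/64$.

**Step 3: the event for the refinement.** Suppose $K\ge1$, and put
$$u=K/\gamma,\qquad z_0=\log(720u),\qquad L_k=C_0\rho_k(u)\{z_0+\Lambda(Q_k)\}>1.$$
For each $k$ and each power of two $\ell\ge L_k$, require $\mathcal E(I,u,z_0\ell/L_k)$ for all homogeneous windows $I$ of length $\ell$ inside $(\eta_k-5\ell,\eta_k+5\ell]$. There are at most ten such windows for each $\ell$.

If $10V_{\eta_k}^*\le C_Vu^{2/q}$, then $\mathcal V(I,u)$ holds for all of them. By (6), Markov's inequality and (7), the requirement fails with probability at most
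$$K\Big(\frac1{8u}+90\sum_{i\ge0}e^{-2^iz_0}\Big)\le K\Big(\frac1{8u}+\frac1{4u}\Big)<\frac\gamma2.$$

**Step 4: localisation.** Work on the events of Steps 1 and 3. The refinement of the $k$-th interval starts with
$$|s-\eta_k|\le2\ell.\tag{8}$$
Also, $s$ is always a multiple of the current $\ell$.

Suppose that (8) holds at a scale $\ell\ge L_k$. Then $I_0,\dots,I_5$ lie in $(\eta_k-5\ell,\eta_k+5\ell]\subseteq(\eta_{k-1},\eta_{k+1}]$. The window $I_0$ precedes the change and $I_5$ follows it. With $z=z_0\ell/L_k$ we have $\ell\ge C_0\rho_k(u)\{z+\Lambda(Q_k)\}$.

If $I_i$ lies entirely before the change, Proposition 1 gives $\mathcal M_u(I_i,I_5)\ge z>\mathcal M_u(I_i,I_0)$, so $i$ is counted. If it lies entirely after the change, the roles are reversed and $i$ is not counted. Write $\eta_k=s-2\ell+x\ell$ with $x\in[0,4]$. Then $j\in\{\lfloor x\rfloor,\lceil x\rceil\}$, so the new $s$ is within $\ell$ of $\eta_k$. This is (8) at scale $\ell/2$.

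Consequently (8) holds at the first visited scale $\ell<L_k$. All remaining moves sum to at most $2\ell(1+1/2+\cdots)=4\ell$. Hence $|\widehat\eta_k-\eta_k|\le6L_k\le C\Upsilon_k(K/\gamma)$. ∎

*Proof of Corollary 1.* Let $Q_k$ be the cube given by Lemma 3 for $g_k$, with side $h\ge c\kappa_k^{1/r}$. Then $a_k\ge\kappa_k/2$ and $\Lambda(Q_k)\le C\log(e+1/\kappa_k)$. Moreover
$$p(Q_k)\ge1-(1-\tilde ch^d)^n\ge c\min(1,n\kappa_k^{d/r}).$$
Hence $\Upsilon_k(u)\le C\Upsilon(\kappa_k,u)$ for $u\ge2$, and Theorem 1 applies. ∎

## B Deviation bounds related to medians

Call a real functional $\Phi$ *Lipschitz* if $|\Phi(e)-\Phi(e')|\le\|e-e'\|_\circ$. The first lemma combines the martingale decomposition used by Liu et al. (2013) with a self-normalised bound of the kind found in Bercu and Touati (2008) and Delyon (2009). Its point is that one sequence $V_t$ serves for all $\Phi$. The polynomially small failure probability is then paid only once, and not for each $Q$.

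**Lemma 1.** There is a stationary sequence $V_t\ge0$, determined by the innovations and with $\|V_t\|_{q/2}\le2$, such that the following holds. For every Lipschitz $\Phi$ and integer $m\ge1$ we can write $\Phi(e_t)-\mathbb E\Phi(e_t)=X_t+Y_t$, where:

**a.** $X_t$ is a function of $\varepsilon_{t-m+1},\dots,\varepsilon_t$, and $\|\sum_{t\in b}X_t\|_2\le|b|^{1/2}$ for every interval $b$.

**b.** For every finitely supported real sequence $(\lambda_t)$,
$$\mathbb E\exp\Big(\sum_t\lambda_tY_t-\tfrac12m^{-2\alpha}\sum_t\lambda_t^2V_t\Big)\le1.$$

*Proof.* Let $\mathcal F_a=\sigma(\varepsilon_a,\varepsilon_{a+1},\dots)$. For $j\ge0$ put
$$d_{t,j}=\mathbb E\{\Phi(e_t)\mid\mathcal F_{t-j}\}-\mathbb E\{\Phi(e_t)\mid\mathcal F_{t-j+1}\}=\mathbb E\{\Phi(e_t)-\Phi(e_t^{(j)})\mid\mathcal F_{t-j}\}.$$
By martingale convergence, $\Phi(e_t)-\mathbb E\Phi(e_t)=\sum_{j\ge0}d_{t,j}$ almost surely. Moreover
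$$|d_{t,j}|\le D_{t,j}:=\mathbb E\big(\|e_t-e_t^{(j)}\|_\circ\mid\mathcal F_{t-j}\big),\qquad\|D_{t,j}\|_q\le\theta_j,$$
and $D_{t,j}$ does not depend on $\Phi$. Set $X_t=\sum_{j<m}d_{t,j}$ and $Y_t=\sum_{j\ge m}d_{t,j}$. For fixed $j$, the $d_{t,j}$ are martingale differences in reversed time. Hence $\|\sum_{t\in b}X_t\|_2\le|b|^{1/2}\sum_j\theta_j$, which gives **a**.

Discard the indices with $\theta_j=0$. Let $\omega_j=(j+1)^\alpha\theta_j$, so that $\sum_j\omega_j\le1$, and define
$$H_{t,j}=D_{t,j}^2+\mathbb E(D_{t,j}^2\mid\mathcal F_{t-j+1}),\qquad V_t=\sum_j(j+1)^{2\alpha}H_{t,j}/\omega_j.$$
Then $\|V_t\|_{q/2}\le2\sum_j\omega_j\le2$.

For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Every centred square-integrable $Z$ therefore satisfies $\mathbb E\exp(Z-Z^2/2-\mathbb EZ^2/2)\le1$. Apply this conditionally on $\mathcal F_{t-j+1}$, starting from the smallest $t$. It gives $\mathbb Ee^{\Xi_j}\le1$, where
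$$\Xi_j=\sum_t\frac{\lambda_td_{t,j}}{\omega_j}-\frac12\sum_t\frac{\lambda_t^2H_{t,j}}{\omega_j^2}.$$
By convexity, $\mathbb E\exp(\sum_{j=m}^J\omega_j\Xi_j)\le1$ for every $J$. Since $\sum_{j\ge m}H_{t,j}/\omega_j\le m^{-2\alpha}V_t$, Fatou's lemma gives **b**. ∎

**Lemma 2.** There is an absolute constant $C_1$ with the following property. Let $I$ consist of $B$ consecutive blocks of length $m$, let $v>0$, and let $\Phi$ be Lipschitz. The probability that $\sum_{t\in I}V_t\le v|I|$ and more than $B/8$ blocks $b$ violate
$$\Big|\sum_{t\in b}\{\Phi(e_t)-\mathbb E\Phi(e_t)\}\Big|\le C_1\big(\sqrt m+\sqrt v\,m^{1-\beta}\big)\tag{9}$$
is at most $3e^{-2B}$.

*Proof.* Write $X_b$ and $Y_b$ for the block sums of the sequences in Lemma 1. Chebyshev's inequality gives $\mathbb P(|X_b|>C_1\sqrt m)\le C_1^{-2}$. The $X_b$ of the odd blocks are independent, as are those of the even blocks. For either parity, the probability of more than $B/32$ exceedances is at most $2^BC_1^{-B/16}$. This is at most $e^{-2B}$ for large $C_1$.

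Next let $\lambda=3/(\sqrt v\,m^{1-\beta})$. Apply Lemma 1b with $\lambda_t=\pm\lambda$ on $I$, the sign being constant on each block. When $\sum_IV_t\le vBm$, the quadratic term is at most $9B/2$. A union bound over the $2^B$ sign patterns gives
$$\mathbb P\Big(\sum_IV_t\le v|I|,\ \ \lambda\sum_b|Y_b|\ge15B/2\Big)\le2^Be^{-3B}\le e^{-2B}.$$
If $\lambda\sum_b|Y_b|<15B/2$, then at most $B/16$ blocks have $|Y_b|>40\sqrt v\,m^{1-\beta}$. Take $C_1\ge40$ and add the three counts. ∎

*Proof of Proposition 1.* The dominated ergodic theorem (Wiener, 1939) states that a stationary sequence $V_t\ge0$ satisfies
$$\Big\|\sup_{N\ge1}N^{-1}\sum_{t=0}^{N-1}V_t\Big\|_s\le\frac s{s-1}\|V_0\|_s\qquad\text{for }s>1.$$
Applying it in both time directions to the sequence of Lemma 1 gives $\|V_0^*\|_{q/2}\le4q/(q-2)$. This yields (6) for a suitable $C_V$.

Fix a homogeneous window $I$ with mean $f$, cut into $B$ blocks of length $m$, and fix $Q$ with $p=p(Q)>0$. Put
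$$v=C_Vu^{2/q},\qquad M=\sqrt{mp},\qquad M'=M+p\sqrt v\,m^{1-\beta},\qquad Z_t=\sum_iw_{t,i}(y_{t,i}-f[Q]).$$
Then $\sum_{t\in b}Z_t=N_b(F_b-f[Q])$ whenever $N_b\ge1$. Let $\mathbb E_x$ denote expectation over the grids, with the innovations held fixed.

**Step 1: two Lipschitz functionals.** The function $\psi(x)=\min(x^2/M,|x|)$ has Lipschitz constant two. By exchangeability, $\mathbb Ew_{t,i}=p/n$. It follows that
$$\Phi_1(e_t)=\mathbb E_xZ_t/p\qquad\text{and}\qquad\Phi_2(e_t)=\mathbb E_x\psi(Z_t)/(2p)$$
are Lipschitz functionals. We have $\mathbb E\Phi_1(e_t)=0$. Also
$$\mathbb EZ_t^2\le\mathbb E\sum_iw_{t,i}(y_{t,i}-f[Q])^2\le3(4+1+1)p,$$
so $\mathbb E\Phi_2(e_t)\le9/M$.

Call a block *regular* if (9) holds for both functionals. This depends only on the innovations. By Lemma 2, on $\mathcal V(I,u)$ at least $3B/4$ blocks are regular, except with probability $6e^{-2B}$. Since $p\sqrt m\le M$, a regular block satisfies
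$$\Big|\sum_{t\in b}\mathbb E_xZ_t\Big|\le C_1M',\qquad\Psi_b:=\sum_{t\in b}\mathbb E_x\psi(Z_t)\le(18+2C_1)M'.$$

**Step 2: averaging over the grids.** Given the innovations, the $Z_t$ are independent. Split each $Z_t$ according to whether $|Z_t|\le M$, and bound the first part in $L_2$ and the second in $L_1$. For a regular block this gives
$$\mathbb E_x\Big|\sum_{t\in b}Z_t\Big|\le C_1M'+\sqrt{M\Psi_b}+2\Psi_b\le CM'.$$

Fix $\epsilon>0$ with $2(2\epsilon)^{1/4}\le e^{-2}$, and let $C_2=4/\epsilon$. Call a regular block *successful* if $|\sum_{t\in b}Z_t|\le CM'/\epsilon$ and, in the case $mp\ge C_2$, also $N_b\ge mp/2$. Note that $N_b$ is binomial with parameters $m$ and $p$.

By the inequalities of Markov and Chebyshev, a regular block is unsuccessful with conditional probability at most $2\epsilon$. The blocks are conditionally independent. The probability that $B/4$ or more regular blocks are unsuccessful is therefore at most $2^B(2\epsilon)^{B/4}\le e^{-2B}$. So on $\mathcal V(I,u)$, except with probability $7e^{-2B}$, more than half of the blocks are successful.

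**Step 3: the median interval.** A successful block has either $N_b=0$ or $N_b\ge mp/C_2$. In the second case,
$$|F_b-f[Q]|\le\frac{CM'}{\epsilon N_b}\le C_\tau\big(N_b^{-1/2}+u^{1/q}m^{-\beta}\big)$$
for a suitable $C_\tau$ depending only on $q$. In both cases $F_b^-\le f[Q]\le F_b^+$.

If more than half of the blocks are successful, the median interval therefore contains $f[Q]$. If also $mp\ge C_2$, its endpoints are within
$$3C_\tau\big\{(mp)^{-1/2}+u^{1/q}m^{-\beta}\big\}\tag{10}$$
of $f[Q]$.

**Step 4: conclusion.** Let $\mathcal E(I,u,z)$ be the event that the conclusions of Step 3 hold for all $Q$ and all $B\ge\max\{z,\Lambda(Q)\}$. By Assumption 2,
$$\mathbb P\{\mathcal V(I,u)\setminus\mathcal E(I,u,z)\}\le\sum_Q\frac7{1-e^{-2}}\,e^{-z-\Lambda(Q)}\le9e^{-z}.$$

For **a**, both median intervals contain $f[Q]$ for all such $B$ and $Q$, so they intersect.

For **b**, take $Q=Q_k$ and the power of two $B\in[z+\Lambda(Q_k),\,2z+2\Lambda(Q_k))$. Then $m=\ell/B\ge C_0\rho_k(u)/2\ge1$, and $mp\ge C_0/8\ge C_2$ for large $C_0$. Since $\beta\ge1/2$, the quantity (10) is at most $6C_\tau(2/C_0)^{1/2}a_k$, which is less than $a_k/2$ for large $C_0$. The two median intervals are thus disjoint, and the score is at least $B\ge z$. ∎

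## C Proof of Theorem 2

It suffices to prove the bound separately with $R_1$ and with $R_2$. The first part is a standard argument (cf. Wang et al., 2020; Verzelen et al., 2023). The second uses Lemmas 4 and 5 of Appendix D.

**Step 1: the term $R_1$.** Cut $(0,T]$ into $J=\lfloor T/(3\Delta)\rfloor$ stretches of length $3\Delta$, extending the last one to $T$. Fix an integer $1\le\ell\le\Delta$ and a function $g$. For $\omega\in\{0,1\}^J$, let the mean in stretch $j$ be zero for the first $\Delta+\omega_j\ell$ times and $g$ afterwards. All spacings are at least $\Delta$. The change-point sets of distinct $\omega$ are at Hausdorff distance at least $\ell$.

We use one of two choices, with a small constant noise variance so that Assumption 1 holds.

- If $n\kappa^{d/r}\ge1$, take $g\equiv\kappa$ and no measurement error. Let the $\xi_t$ be i.i.d. Gaussian and constant in $x$.
- Otherwise take $\xi_t=0$ and i.i.d. Gaussian $\delta_{t,i}$. Let $g\in\mathcal H^r(L)$ be a smooth bump of height $\kappa$, supported on a cube of side $C\kappa^{1/r}$.

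Put $\rho=\kappa^{-2}+n^{-1}\kappa^{-2-d/r}$. In both cases the two possible laws of a stretch have Kullback–Leibler divergence at most $C\ell/\rho$. Take $\ell=\min\{\Delta,\lfloor\rho\log(eJ)/C\rfloor\}$, which is positive for small $\kappa$.

The Bretagnolle–Huber inequality states that $\int\min(dP,dP')\ge\frac12e^{-{\rm KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). Under the uniform prior, the Bayes error for each $\omega_j$ is therefore at least $1/(4eJ)$. The stretches are independent, so $\omega$ is recovered with probability at most $e^{-1/(4e)}<11/12$. An estimator with Hausdorff error below $\ell/2$ recovers $\omega$. Since $\ell\ge c\min(\Delta,R_1)$, this proves the bound with $R_1$.

**Step 2: parameters for the term $R_2$.** Let $\Gamma=T/\Delta$, and let $C_3$ be the constant of Lemma 5. We choose a large $C_4$, then a small $c_1\le1$, then a large $C_5$.

If $\min(\Delta,R_2)\le C_5\kappa^{-2}$, Step 1 already gives the claim. Otherwise $\min(\Delta,R_2)>C_5$, and $\Gamma\ge C_5\log^5(T)$ because $q\beta>1$ and $1/\beta\le2$.

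Let $\ell$ be the largest multiple of four not exceeding $c_1\min(\Delta,R_2)$. Put
$$m=\ell\lceil2C_3\log T\rceil,\qquad\pi=C_4\log^2(T)/\Gamma,$$
and define $z$ by $\mathbb P\{N(0,1)>z\}=\pi$. For large $C_5$ we have $\ell\ge4$, $m\le T$ and $C_3\le z\le\sqrt{2\log T}$. In particular $m\ge C_3z^2\ell\ge4\ell$.

**Step 3: the noise.** Let $(S_t)$ and $(A_t)$ be the processes of Lemmas 4 and 5, built from independent sequences $\zeta$ and $\zeta'$. Set
$$\xi_t(x)=\kappa\{A_tS_t-\mathbb E(A_0S_0)\},\qquad\delta_{t,i}=0.$$
This noise is centred, stationary and bounded by $\kappa$. With $\varepsilon_t=(\zeta_{t+m},\zeta'_{t+m})$, it is a fixed function of $\varepsilon_{t-2m+1},\dots,\varepsilon_t$.

For coupled versions $A_t',S_t'$ we have $|A_tS_t-A_t'S_t'|\le A_t|S_t-S_t'|+|A_t-A_t'|$. Independence of $\zeta$ and $\zeta'$, together with Lemmas 4a and 5a, gives
$$\sum_j(j+1)^\alpha\theta_j\le Cm^\alpha\kappa\pi^{1/q}\sum_{|j|<m}\Big(\frac{\sqrt m}{|j|+1}+\frac z{\sqrt m}\Big)\le C\kappa\pi^{1/q}m^\beta\log T.$$
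By the choice of $\ell$, the right side is at most $CC_4^{1/q}c_1^\beta(\log T)^{1+2/q-4\beta}$. Since $4\beta\ge2$, this is at most one for small $c_1$. So Assumption 1 holds.

**Step 4: the prior.** Let $H=2\Delta+6m$. Cut $(0,T]$ into $\lfloor T/(2H)\rfloor\ge c\Gamma/\log T$ stretches of length $2H$, extending the last one to $T$. For stretch $j$ put $s_j=(2j-1)H$ and $I_j=(s_j,s_j+\ell]$.

Draw $\nu_j$ uniformly from $I_j$, independently of everything else. In stretch $j$ let $f_t\equiv\kappa\mathbf 1\{t>\nu_j\}$. Every resulting model lies in $\mathcal P(\Delta,\kappa)$.

Call stretch $j$ *active* if both of the following hold.

1. $A_t=1$ on $I_j$, and $A_t=0$ whenever $m/2\le|t-s_j|\le4m$.
2. The event $E_\tau$ of Lemma 4 occurs for some $\tau\in I_j$. Such a $\tau$ is unique.

By Lemmas 4b and 5b, a stretch is active with probability at least $c\pi\ell/m\ge c\pi/\log T$. Activity depends only on the $\zeta_t,\zeta_t'$ with $|t-s_j|\le5m$, so it is independent across stretches. The expected number of active stretches is at least $cC_4$. For large $C_4$, some stretch is active with probability at least $1/2$.

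**Step 5: exchanging the true step and the false step.** Condition on the event that $j$ is the first active stretch. Condition also on the grids, on $\zeta'$, on the other $\nu_{j'}$, and on all $\zeta_t$ with $|t-s_j|>3m$.

The events $E_\tau$, $\tau\in I_j$, are disjoint, have equal probabilities, and involve only the remaining $\zeta_t$. The activity of the other stretches does not involve these variables. Hence $(\nu_j,\tau)$ is conditionally uniform on $I_j\times I_j$.

The observations with $|t-s_j|>4m$ are determined by the conditioning variables. For $|t-s_j|\le4m$, condition 1 and Lemma 4b give
$$y_{t,i}=\kappa\mathbf 1\{t>\nu_j\}+\kappa A_t\mathbf 1\{t>\tau\}-\kappa\,\mathbb E(A_0S_0).$$
The two indicators agree outside $I_j$, and $A_t=1$ on $I_j$. The data are therefore unchanged when $\nu_j$ and $\tau$ are exchanged.

The exchange moves the true change-point set by $|\nu_j-\tau|$ in Hausdorff distance. This is at least $\ell/4$ with conditional probability at least $1/2$. For each such pair, any estimator has error at least $\ell/8$ under one of the two orderings. Its error is thus at least $\ell/8$ with overall probability at least $\frac12\cdot\frac12\cdot\frac12=\frac18$. Since $\ell\ge c\min(\Delta,R_2)$, the proof is complete. ∎

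## D Additional Technical Results

**Lemma 3.** If $g\in\mathcal H^r(2L)$ and $0<\kappa=\|g\|_\infty\le2$, there is a dyadic cube of side at least $c(d,r,L)\kappa^{1/r}$ on which $g$ has constant sign and $|g|\ge\kappa/2$.

*Proof.* Changing sign if necessary, let $g(x_0)=\kappa$, and let $P$ be the Taylor polynomial at $x_0$. Take a cube in $[0,1]^d$ containing $x_0$, of side $h=c'\kappa^{1/r}$. For small $c'$ we have $|g-P|\le\kappa/8$ on this cube, and hence $|P|\le9\kappa/8$.

Equivalence of norms on polynomials of bounded degree gives $|\nabla P|\le C\kappa/h$ there. So $P\ge5\kappa/8$, and $g\ge\kappa/2$, on a subcube of side $c''h$ containing $x_0$. That subcube contains a dyadic cube of side at least $c''h/4$. ∎

For the last two lemmas, let $\chi(x)=\min\{1,\max(0,x)\}$.

**Lemma 4** (A stationary process with exact steps). Let $W$ be a two-sided random walk with $W_0=0$ and i.i.d. $N(0,1)$ increments $\zeta_t=W_t-W_{t-1}$. For an integer $m\ge1$ define
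$$S_t=\chi\Big(\sqrt m\max_{t-m\le a<t}\ \min_{t\le b<t+m}\frac{W_a-W_b}{b-a}\Big),$$
$$E_\tau=\big\{W_\tau>W_{\tau-j}\ \text{ and }\ W_\tau-W_{\tau+j}>j/\sqrt m\ \text{ for }1\le j\le2m\big\}.$$

**a.** $S_t$ depends only on the $\zeta_{t+j}$ with $|j|<m$. Replacing $\zeta_{t+j}$ by an independent copy changes $S_t$ by at most $C\sqrt m/(|j|+1)$ in $L_q$.

**b.** On $E_\tau$ we have $S_t=\mathbf 1\{t>\tau\}$ for $\tau-m<t\le\tau+m$. The events $E_\tau$ and $E_{\tau'}$ are disjoint if $0<|\tau-\tau'|\le2m$. Finally, $\mathbb P(E_\tau)=\mathbb P(E_0)\ge c/m$.

*Proof.* The increment $\zeta_{t+j}$ enters $W_a-W_b$ only if $a<t+j\le b$. Together with $a<t\le b$, this forces $b-a\ge|j|+1$. Maxima, minima and $\chi$ are all 1-Lipschitz in the supremum norm, so **a** follows.

Suppose that $E_\tau$ holds. If $\tau<t\le\tau+m$, the choice $a=\tau$ shows that the argument of $\chi$ is at least one. If $\tau-m<t\le\tau$, the choice $b=\tau$ for each $a$ shows that it is negative. Disjointness holds because $\tau$ is the strict maximiser of $W$ within distance $2m$.

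It remains to bound $\mathbb P(E_0)$. Let $N=2m$ and $\Omega=\{W_1>0,\dots,W_N>0\}$. Sparre Andersen's formula for symmetric continuous walks (Feller, 1971, Chapter XII) gives
$$\mathbb P(\Omega)=\binom{2N}N4^{-N}\ge\frac1{2\sqrt N}.$$
Let $\nu$ be the first $j\ge1$ with $W_j\le0$. A standard normal $\zeta$ satisfies $\mathbb E(\zeta-x\mid\zeta\ge x)\le1$ for $x\ge0$. Optional stopping therefore gives $\mathbb E(W_N;\Omega)=\mathbb E(-W_\nu;\nu\le N)\le1$, so that $\mathbb E(W_N\mid\Omega)\le2\sqrt N$.

By a Gaussian change of measure and Jensen's inequality,
$$\mathbb P\big(W_j>j/\sqrt m\text{ for }1\le j\le N\big)=\mathbb E\big(e^{-W_N/\sqrt m-1};\Omega\big)\ge e^{-1-2\sqrt2}\,\mathbb P(\Omega).$$
The two halves of $E_0$ are independent. By symmetry, one has this probability and the other has probability $\mathbb P(\Omega)$. Their product is at least $c/m$. ∎

**Lemma 5** (A rare amplitude). There is an absolute constant $C_3\ge4$ with the following property. Let $z\ge C_3$, and let $\ell\ge1$ and $m\ge C_3z^2\ell$ be integers. For i.i.d. $N(0,1)$ variables $\zeta_t'$ put
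$$G_t=m^{-1/2}\sum_{j=0}^{m-1}\zeta'_{t-j},\qquad A_t=\chi\{z(G_t-z)\},\qquad\pi=\mathbb P(G_0>z).$$

**a.** $\|A_t\|_q\le\pi^{1/q}$. Replacing one $\zeta_s'$ by an independent copy changes $A_t$ by at most $Cz\pi^{1/q}/\sqrt m$ in $L_q$.

**b.** With probability at least $c\pi$, we have $A_t=1$ for $0<t\le\ell$ and $A_t=0$ for $m/2\le|t|\le4m$.

*Proof.* The first claim holds because $0\le A_t\le\mathbf 1\{G_t>z\}$. Suppose that $\zeta_s'$ enters $G_t$, and let $G_t'$ result from replacing it by $\zeta''$. The change in $A_t$ is at most
$$zm^{-1/2}|\zeta_s'-\zeta''|\big(\mathbf 1\{G_t>z\}+\mathbf 1\{G_t'>z\}\big).$$
The two terms have the same law. The variable $\zeta_s'-\zeta''-G_t/\sqrt m$ is Gaussian, has variance at most two, and is independent of $G_t$. Also $\mathbb E(G_t^q;G_t>z)\le Cz^q\pi$ and $z\le\sqrt m$. These facts give **a**.

For **b**, write $G_t=r_tG_0+\widetilde G_t$ with $r_t=(1-|t|/m)_+$. The process $\widetilde G$ is independent of $G_0$. Since $\pi\le\phi(z)/z$, where $\phi$ is the standard normal density, the event
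$$z+2/z\le G_0\le z+3/z$$
has probability at least $c\pi$.

For $0<t\le\ell$, $\sqrt m\,(G_t-G_0)$ is a difference of two partial sums of $t$ standard normals. For $|t|\le4m$, $\sqrt m\,G_t$ is a difference of two partial sums of at most $9m$ standard normals. Doob's inequality therefore gives
$$\mathbb E\max_{0<t\le\ell}|\widetilde G_t|\le C\sqrt{\ell/m},\qquad\mathbb E\max_{|t|\le4m}|\widetilde G_t|\le C.$$
For large $C_3$, with probability at least $1/2$ the first maximum is at most $1/(2z)$ and the second is at most $z/4$.

Work on the intersection of these two independent events. For $0<t\le\ell$,
$$G_t\ge z+\frac2z-\frac{2z\ell}m-\frac1{2z}\ge z+\frac1z,$$
so $A_t=1$. For $m/2\le|t|\le4m$,
$$G_t\le\frac12\Big(z+\frac3z\Big)+\frac z4\le z,$$
so $A_t=0$. ∎
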